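# Asymmetry is not enough: lower bounds for learning nonlinear drift from snapshots of a localized population

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal marginals of a linear stochastic differential equation (SDE) determine its parameters when the initial distribution has no generalized rotational symmetry. We ask how much of this principle survives for nonlinear drift and finitely many samples. We work in a fixed dimension $d\ge2$, with known isotropic noise and a known initial distribution supported in a ball of small radius $\varepsilon$. For suitable initial distributions, $O(\varepsilon^{-6})$ samples estimate a linear drift of bounded norm to fixed accuracy. We prove that **no initial distribution achieves any polynomial bound** over a unit ball of smooth drifts on a bounded time interval. The reason is that a vanishingly small drift near the origin can erase the asymmetry of the population to any prescribed order. We also find the exact exponent for the easier task of distinguishing a drift of fixed size from zero drift. The best initial shapes need $\Theta(\varepsilon^{-2d})$ samples for smooth drifts. They need $\Theta(\varepsilon^{-2m})$ samples for drifts that are polynomial of degree at most $k$ on the unit ball, where $m=\min\{d,\min\{j:\binom j2\ge k\}\}$. The lower bounds allow adaptively chosen measurement times.

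## 1 Introduction

This work gives lower bounds on the number of samples needed to learn the drift of an SDE from its temporal marginals. Marginals are often the only data available. Sequencing destroys the cell that it measures, and a sensor in an aquifer cannot follow individual particles.

In both examples the population may start out localized, as a nearly homogeneous group of progenitor cells or as a small spill. It then spreads over a much larger region, where we want to know the dynamics. Rotation of a radially symmetric population is invisible, so any evidence of rotation has to come from asymmetry. We study how much evidence a localized initial distribution can supply when its shape is chosen as favourably as possible.

### 1.1 Background and related work

**Identifiability.** The invisibility of rotational drift was noted in [HGJ16, WWT+18]. Guan et al. [GJR+26] characterized the initial distributions that identify every linear additive noise SDE. Among distributions of bounded support, these are exactly the ones that are not *auto-rotationally invariant*, meaning that no $A\ne0$ satisfies $e^{\theta A}X_0\sim X_0$ for all $\theta$. The 2024 version of their paper lists nonlinear drift and sample size asymptotics as open directions. It also conjectures that stronger asymmetry makes linear estimation more robust.

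For nonlinear drift, gradient flows with isotropic noise are identifiable among gradient flows exactly when they are out of equilibrium [GJL+26]. Yu and Li [YL26] showed that each sufficiently smooth, uniformly elliptic SDE is identified by a comeager set of initial densities. They leave robustness to sampling open.

**Finite samples.** The closest work is by Nguyen and Malysheva [NM26]. They describe the drifts that are invisible to finitely many instantaneous Fokker–Planck constraints. For Gaussian marginals they construct such drifts as wedge products, including the Euler rigid body field. They also give a conditional lower rate for a linearized experiment, which they do not transfer to sampled snapshots. Our bounds concern a different parameter, the initial spread, and hold for the nonlinear sampling experiment itself.

**Techniques.** Vector fields with prescribed first integrals go back to Jacobi and Nambu [Nam73]. The principle that the first informative moment sets the sample complexity at high noise is familiar from multi-reference alignment [PWB+19]. Cancelling finitely many multipole moments is used to improve approximate cloaking in electrostatics [AKLL13]. We adapt that idea to an autonomous drift, which must symmetrize a given source at all times simultaneously.

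### 1.2 Our contributions

1. In Section 3, for each $d\ge3$, we give an initial distribution that identifies all linear SDEs, but from which Brownian motion has exactly the marginals of an SDE with a complete causal graph.
2. In Section 4, we find the optimal exponent for detecting a drift when $X_0=\varepsilon Z$ and $Z$ is bounded and centered (Theorem 1). The lower bound holds for every such $Z$, and an explicit class attains it.
3. In Section 5, we prove that estimating a smooth drift on a bounded time interval takes more than any power of $1/\varepsilon$ samples. This holds uniformly over all initial distributions supported in a ball of radius $\varepsilon$ (Theorem 2 and Corollary 1).

## 2 Mathematical setup

Fix $d\ge2$, a horizon $T>0$ and an integer $s\ge d$. We consider

$$dX_t=b(X_t)\,dt+dW_t,\qquad X_0\sim p_0,$$

and write $p_t^b$ for the marginal at time $t$. The observer knows both $p_0$ and the diffusion, which only strengthens the lower bounds. As in [GJR+26], the causal graph has an edge $i\to j$ when $b_j$ depends on $x_i$.

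Let $B_r$ be the closed ball of radius $r$ about the origin. Put

$$\mathcal S=\{b:\|b\|_{C^s(\mathbb R^d)}\le1\},\qquad \|b\|_{B_1}=\sup_{B_1}|b|.$$

Let $g_t$ be the density of $\mathcal N(0,tI)$. Fix a smooth cutoff $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

In an *$n$-sample experiment*, the observer selects times $t_1,\dots,t_n\in[0,T]$ and receives a fresh draw from $p^b_{t_i}$ at each. The times may be random and may depend on earlier draws. Let $\mathbb P^b$ be the law of the whole record. Successive coupling gives the first bound below. The chain rule for relative entropy and Pinsker's inequality give the second.

$$\mathrm{TV}(\mathbb P^b,\mathbb P^{b'})\le n\sup_{t\le T}\mathrm{TV}(p^b_t,p^{b'}_t),\qquad \mathrm{TV}(\mathbb P^b,\mathbb P^{b'})^2\le \frac n2\sup_{t\le T}\chi^2(p^b_t\,\|\,p^{b'}_t).\tag{1}$$

## 3 An example of non-identifiability without rotational symmetry

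**Proposition 1.** *Let $d\ge3$. There are a smooth compactly supported density $p_0$, which is not auto-rotationally invariant, and a smooth compactly supported drift $b$, such that $p^b_t=p^0_t$ for all $t$. The drift is quadratic on $B_1$, and its causal graph contains every edge $i\to j$ with $i\neq j$.*

*Proof.* Let $Q=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ have trace zero and distinct entries in $(-1,1)$. Let $\rho$ be a smooth radial density with support $B_1$, and set $p_0=\rho(x)(1+x^TQx)$.

If $e^{\theta A}$ preserves $p_0$ for all $\theta$, then it preserves $B_1$ and is orthogonal. It therefore also preserves $Q$. Thus $A$ is skew-symmetric and commutes with $Q$, so $A=0$.

Since $x^TQx$ is harmonic, the Funk–Hecke formula gives $p_t^0=a_t(|x|)+c_t(|x|)\,x^TQx$ for some functions $a_t,c_t$. Consider the sum of rigid body fields

$$V=\sum_{i<j<l}\big[(\lambda_j-\lambda_l)x_jx_l\,e_i+(\lambda_l-\lambda_i)x_lx_i\,e_j+(\lambda_i-\lambda_j)x_ix_j\,e_l\big].$$

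Each summand is divergence-free and orthogonal to both $x$ and $Qx$. Hence $b=\chi(|x|)V$ satisfies $\nabla\cdot(bp_t^0)=0$, and uniqueness for the Fokker–Planck equation gives $p^b_t=p^0_t$. The monomials in each component of $V$ are distinct, so every edge is present. □

## 4 Detecting drift from temporal marginals

A *shape* is a random vector $Z$ with $\mathbb EZ=0$ and $|Z|\le1$. In this section $X_0=\varepsilon Z$ with $\varepsilon\le 1$. Put $K_1(x)=|x|^2$. For $j\ge2$, let $K_j(x)$ be the $j$th cumulant of $x\cdot Z$, which is a homogeneous polynomial of degree $j$.

**Definition 1.** *A shape is regular if, for each $2\le m\le d$, the set of $x\in\mathbb C^d$ at which $\nabla K_1,\dots,\nabla K_m$ are linearly dependent has dimension at most $m-1$.*

For example, a shape is regular if its coordinates are independent, have distinct variances, and have nonzero cumulants of orders $3,\dots,d$ (Lemma 3).

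Let $\mathcal S_\infty(a)=\{b\in\mathcal S:\|b\|_{B_1}\ge a\}$. Let $\mathcal S_k(a)$ consist of its members that agree on $B_1$ with a polynomial field of degree at most $k$. Define $n_k(\varepsilon)$ as the least $n$ for which an $n$-sample test of $b=0$ against $b\in\mathcal S_k(a)$ has worst-case error probabilities summing to at most $1/2$.

**Theorem 1.** *There is $a_0=a_0(d,s)>0$ with the following property. Let $0<a\le a_0$ and $k\in\{1,2,\dots,\infty\}$, and set*

$$m=\min\Big\{d,\ \min\{j:\tbinom j2\ge k\}\Big\},$$

*with $m=d$ when $k=\infty$.*

*a. For every shape $Z$, we have $n_k(\varepsilon)\ge c\,\varepsilon^{-2m}$ for all small $\varepsilon$.*

*b. For every regular shape $Z$, we have $n_k(\varepsilon)\le C\varepsilon^{-2m}$ for all small $\varepsilon$.*

*The positive constants may depend on $Z,d,s,k,a,T$, but not on $\varepsilon$.*

The exponent rises in steps until it reaches $2d$:

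| Degree $k$ | 1 | 2–3 | 4–6 | 7–10 | … | smooth |
|---|---|---|---|---|---|---|
| Exponent $2m$ (capped at $2d$) | 4 | 6 | 8 | 10 | … | $2d$ |

In part b, regularity cannot be replaced by the absence of auto-rotational invariance. The proof of Proposition 1 applies to every dilation of its $p_0$ and every multiple of its drift, so that shape has $n_k(\varepsilon)=\infty$ for $k\ge2$.

Both parts use an expansion of the Brownian marginals $p_t=p^0_t$. Let $Y_x=x\cdot Z-\varepsilon|Z|^2/2$, and let $K_j^\varepsilon(x)$ be its $j$th cumulant for $j\ge2$. Then $K_j^\varepsilon(x)=\varepsilon^jK_j^1(x/\varepsilon)$, and the coefficients of $K_j^\varepsilon-K_j$ are $O(\varepsilon)$. We have

$$p_t(x)=g_t(x)\,\mathbb E e^{\tau Y_x},\qquad \tau=\varepsilon/t.\tag{2}$$

The gradient of $\log\mathbb Ee^{\tau Y_x}$ is $\tau\,\mathbb E_\tau Z$, where $\mathbb E_\tau$ denotes expectation under the law tilted by $e^{\tau Y_x}$. The derivative $\partial_\tau^{r-1}\mathbb E_\tau Z$ is a joint cumulant, under the tilted law, of $Z$ and $r-1$ copies of $Y_x$. It is thus bounded by $C_r(|x|+\varepsilon)^{r-1}$ for all real $\tau$. For each $r\ge2$, Taylor's theorem now gives

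$$\nabla\log p_t=-\frac xt+\sum_{j=2}^{r-1}\frac{\varepsilon^j}{j!\,t^j}\nabla K_j^\varepsilon+O\Big(\frac{\varepsilon^r}{t^r}(|x|+\varepsilon)^{r-1}\Big),\tag{3}$$

uniformly in $x\in\mathbb R^d$ and $t>0$.

### 4.1 The lower bound

*Proof of Theorem 1a.* We choose a drift orthogonal to the leading terms of (3). Lemma 2 provides a nonzero divergence-free polynomial field $V$ orthogonal to $x,\nabla K_2^1,\dots,\nabla K_{m-1}^1$. Its degree $D$ satisfies

$$m-1\le D\le1+\tbinom{m-1}2\le k.$$

By equivalence of norms, choose $a_0$ so that $a_0\|\chi(|x|)P\|_{C^s}\le\|P\|_{B_1}$ for all polynomial fields $P$ of degree at most $d^2$. Set

$$b(x)=c_\varepsilon\,\chi(|x|)\,\varepsilon^DV(x/\varepsilon),$$

where $c_\varepsilon>0$ makes $\|b\|_{B_1}=a_0$. Then $b\in\mathcal S_k(a)$. The factors $c_\varepsilon$ stay bounded, because $\varepsilon^DV(x/\varepsilon)$ tends to the top homogeneous part of $V$. Consequently,

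$$\nabla\cdot b=0,\quad b\cdot x=0,\quad b\cdot\nabla K_j^\varepsilon=0\ \ (2\le j<m),\quad |b|\le C(|x|+\varepsilon)^{m-1}.\tag{4}$$

Write $q_t=p^b_t$. By (1), it suffices to prove $\chi^2(q_t\|p_t)\le C\varepsilon^{2m}$ for all $t>0$.

*Times $t\le\varepsilon^2$.* Under the Brownian law, let $L_t=1+\int_0^tL_r\,b(X_r)\cdot dW_r$ be the Girsanov density. For $r\le\varepsilon^2$, boundedness of $b$ gives $\mathbb EL_r^8\le C$, and (4) gives $\mathbb E|b(X_r)|^8\le C\varepsilon^{8(m-1)}$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities yield

$$\mathbb E(L_t-1)^4\le Ct\int_0^t\mathbb E\big[L_r^4|b(X_r)|^4\big]dr\le C\varepsilon^{4m}.$$

Since $(q_t/p_t)(X_t)=\mathbb E[L_t\mid X_t]$, it follows that

$$\int(q_t/p_t-1)^4p_t\le C\varepsilon^{4m}.\tag{5}$$

This implies the required bound.

*Times $t\ge\varepsilon^2$.* Put $f_t=(q_t-p_t)/g_t$ and $E(t)=\int f_t^2g_t$. Jensen's inequality in (2) gives $p_t\ge e^{-1/2}g_t$, so it suffices to bound $E(t)$.

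With $Z',Z''$ independent copies of $Z$, completing squares gives

$$\frac{p_t^2}{g_t}=\mathbb E\Big[e^{\varepsilon^2Z\cdot Z'/t}g_t(x-\varepsilon Z-\varepsilon Z')\Big],\qquad \int\frac{p_t^3}{g_t^2}=\mathbb Ee^{\varepsilon^2(Z\cdot Z'+Z\cdot Z''+Z'\cdot Z'')/t}\le e^3.$$

The second identity, (5) and Cauchy–Schwarz give $E(\varepsilon^2)\le C\varepsilon^{2m}$. The first identity, (4), and (3) with $r=m$ give

$$\int\frac{|b\cdot\nabla p_t|^2}{g_t}\le C\frac{\varepsilon^{2m}}{t^{2m}}\int(|x|+\varepsilon)^{4m-4}\frac{p_t^2}{g_t}\le C\frac{\varepsilon^{2m}}{t^2}.\tag{6}$$

The difference of the marginals solves

$$\partial_t(q-p)=\tfrac12\Delta(q-p)-b\cdot\nabla(q-p)-b\cdot\nabla p.$$

Since $\nabla\cdot(bg_t)=0$, integration by parts gives

$$E'(t)=-\int|\nabla f_t|^2g_t-2\int f_t\,b\cdot\nabla p_t.$$

To justify this computation, use $q_t=p_t-\int_0^t\nabla\cdot(g_{t-r}*(bq_r))\,dr$. Because $b$ has compact support, this formula shows that $f_t$ and its derivatives grow at most exponentially in $|x|$, locally uniformly in $t>0$.

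We have $\int f_tg_t=0$, so the Gaussian Poincaré inequality and (6) imply

$$tE'(t)\le-E(t)+C\varepsilon^m\sqrt{E(t)}.$$

Thus $E$ decreases whenever it exceeds $C^2\varepsilon^{2m}$. Together with the bound at $t=\varepsilon^2$, this proves the claim. □

### 4.2 The matching upper bound

*Proof of Theorem 1b.* Draw the measurement times independently and uniformly from $[0,T]$. Let $P^b$ be the law of one pair $(t,X_t)$, and put

$$\mathsf d(b)=\|P^b-P^0\|_{H^{-s}(\mathbb R^{d+1})}.$$

We first show that $\mathsf d(b)\ge c\varepsilon^m$ on $\mathcal S_k(a)$ for small $\varepsilon$.

Let $\varphi$ be smooth with compact support in the interior of $[0,T]\times B_1$. Subtracting the two weak Fokker–Planck equations gives

$$\Big|\iint (b\cdot\nabla\varphi)\,p_t\Big|=\Big|\iint\big(\partial_t\varphi+\tfrac12\Delta\varphi+b\cdot\nabla\varphi\big)(p^b_t-p_t)\Big|\le C\|\varphi\|_{C^{s+2}}\,\mathsf d(b).$$

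Choose $\zeta_1,\dots,\zeta_m\in C_c^\infty(0,T)$ with $\int\zeta_j(t)t^{-i}dt=\mathbf 1_{i=j}$ for $0\le i\le m$. For a test function $\psi$ supported inside $B_1$, take $\varphi=\zeta_j(t)\psi(x)/p_t(x)$. Its $C^{s+2}$ norm is bounded uniformly in $\varepsilon$, and

$$\iint(b\cdot\nabla\varphi)\,p_t=\iint\zeta_j(t)\,\big(b\cdot\nabla\psi-\psi\,b\cdot\nabla\log p_t\big).$$

Insert (3) with $r=m+1$. The time integral selects the coefficient of $t^{-j}$, with error $O(\varepsilon^{m+1})$. Hence

$$\Big|\int\psi\,b\cdot\nabla K_j\Big|\le C_\psi\big(\varepsilon^{-m}\mathsf d(b)+\varepsilon\big),\qquad 1\le j\le m.\tag{7}$$

Suppose that $\varepsilon_i\to0$ and $b_i\in\mathcal S_k(a)$ satisfy $\varepsilon_i^{-m}\mathsf d(b_i)\to0$. By Arzelà–Ascoli, a subsequence converges uniformly on $B_1$ to a field $b$ with $\|b\|_{B_1}\ge a$. By (7), $b$ is orthogonal to $\nabla K_1,\dots,\nabla K_m$.

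If $m=d$, regularity says that these gradients span $\mathbb R^d$ on a dense set, so $b=0$. If $m<d$, then $b$ is a polynomial of degree at most $k\le\binom m2$, and Lemma 4 gives $b=0$. Both cases are contradictions, so $\mathsf d(b)\ge c\varepsilon^m$.

Since $s>(d+1)/2$, point masses have bounded norm in the Hilbert space $H^{-s}$. The empirical measure $\hat P$ therefore satisfies $\mathbb E\|\hat P-P^b\|_{H^{-s}}^2\le C/n$. Reject $b=0$ when $\|\hat P-P^0\|_{H^{-s}}>c\varepsilon^m/2$. By Markov's inequality, both error probabilities are at most $1/4$ once $n\ge C\varepsilon^{-2m}$. □

## 5 Estimating drift from temporal marginals

An estimator must separate all pairs of distant drifts, including pairs in which neither drift is zero. For linear drifts the cost remains polynomial.

**Proposition 2.** *Let $X_0=\varepsilon Z$, where the shape $Z$ has independent coordinates with nonzero third cumulants $c_i$. If $b(x)=Ax$ with $\|A\|\le1$, then $O(\varepsilon^{-6})$ samples estimate $A$ to any fixed accuracy with probability at least $3/4$.*

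*Proof.* We have $\mathbb E(x\cdot X_t)^3=\varepsilon^3\sum_ic_i(x\cdot e^{tA}e_i)^3$. The map $U\mapsto\sum_ic_i(x\cdot Ue_i)^3$ has derivative $H\mapsto3\sum_{i,j}c_iH_{ji}x_i^2x_j$ at the identity, and this derivative is injective. So for a small fixed $t$, the matrix $A$ is a Lipschitz function of $\varepsilon^{-3}$ times the third moment tensor of $X_t$. Fitting the empirical tensor by least squares gives expected error $O(\varepsilon^{-3}n^{-1/2})$. □

For nonlinear drifts, a small perturbation near the origin can remove this signal from the rest of space, along with any fixed number of higher-order signals.

**Theorem 2.** *For every $M>0$ there are $C,\varepsilon_0>0$, depending only on $d,s,T,M$, with the following property. Let $\varepsilon\le\varepsilon_0$ and $\delta=\varepsilon^{1/(s+3)}$. For every probability measure $p_0$ supported in $B_\varepsilon$, there is a smooth drift $u$ supported in $B_\delta$, with $\|u\|_{C^s}\le C\delta$, such that the following hold for all $t\in(0,T]$ and all skew-symmetric $A$ with $\|A\|\le1$.*

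*a. The marginals are nearly radial outside $B_{\sqrt\delta}$:*

$$\int_{|x|>\sqrt\delta}|Ax\cdot\nabla p_t^u|\,dx\le\varepsilon^M.$$

*b. Let $v=\omega(|x|)Ax$, where $\omega$ is smooth, $|\omega|\le1$, $\omega=0$ on $[0,\sqrt\delta]$, and $\omega$ is eventually constant. Then*

$$\mathrm{TV}(p_t^{u+v},p_t^u)\le T\varepsilon^M.$$

With $\omega(r)=1-\chi(r/\sqrt\delta)$, the drifts $u$ and $u+v$ are uniformly within $O(\sqrt\delta)$ of $0$ and $Ax$. These limits are Brownian motion with and without rotation, the classical pair that asymmetry separates in [GJR+26].

**Corollary 1.** *There is $a_1=a_1(d,s)>0$ with the following property. For every $M$, all sufficiently small $\varepsilon$, every $p_0$ supported in $B_\varepsilon$, and every estimator $\hat b$ using at most $\varepsilon^{-M}$ samples,*

$$\sup_{b\in\mathcal S}\mathbb P^b\big(\|\hat b-b\|_{B_1}\ge a_1\big)\ge\tfrac13.$$

*Proof.* Fix a field $v=\omega(|x|)Ax$ supported in $\{1/2\le|x|\le1\}$, with $\|A\|\le1$, $|\omega|\le1$ and $0<\|v\|_{C^s}\le1/2$. Put $a_1=\|v\|_{B_1}/2$. Apply Theorem 2 with $M+1$. For small $\varepsilon$, both $u$ and $u+v$ lie in $\mathcal S$, and (1) gives $\mathrm{TV}(\mathbb P^u,\mathbb P^{u+v})\le T\varepsilon$. The two success events are disjoint, so one failure probability is at least $(1-T\varepsilon)/2$. □

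We prove Theorem 2 by rescaling $B_\delta$ to the unit ball and taking a Laplace transform in time. Far from the origin only low frequencies and low spherical harmonics matter, so finitely many cancellations suffice.

### 5.1 Cancelling the low multipoles

Write $(c)_i=c(c+1)\cdots(c+i-1)$, $r=|x|$, $\nu=d/2-1$, and

$$F(c;y)=\sum_{i\ge0}\frac{y^i}{4^i\,i!\,(c)_i}.$$

Fix $N\ge2$. Let $\mathcal H$ be a basis of the real harmonic polynomials of degree below $N$ that vanish at $0$, chosen homogeneous and orthonormal on the sphere. For $h\in\mathcal H$ of degree $\ell$, put

$$\phi_{h,z}(x)=h(x)F(\ell+d/2;zr^2),\qquad J_z(x)=F(d/2;zr^2).$$

These functions are entire in $z$ and solve $\Delta f=zf$.

For $\operatorname{Re}z>0$, the decaying fundamental solution of $z-\Delta$ is

$$G_z=(2\pi)^{-d/2}(\sqrt z/r)^\nu \mathsf K_\nu(\sqrt z\,r),$$

where $\mathsf K_\nu$ is the modified Bessel function. Its series [DLMF, §§10.25, 10.27, 10.31] give

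$$G_z=S_z+\gamma(z)J_z,\qquad |\gamma(z)|\le C\big(1+\big|\log|z|\big|\big)\quad(|z|\le1).\tag{8}$$

Here $\gamma$ is a multiple of $z^\nu$ for odd $d$ and of $z^\nu\log z$ for even $d$, and

$$S_z=\begin{cases}c\,r^{2-d}F(1-\nu;zr^2),&d\text{ odd},\\[4pt] c\,r^{2-d}\displaystyle\sum_{0\le i<\nu}\frac{(zr^2)^i}{4^i\,i!\,(1-\nu)_i}+z^\nu\big(c'J_z\log r+\mathcal E(zr^2)\big),&d\text{ even}.\end{cases}\tag{9}$$

The constants $c,c'$ are real and nonzero, and $\mathcal E$ is entire with real coefficients. In particular, $z\mapsto S_z$ is entire with values in $W^{1,1}_{\rm loc}$.

For a smooth field $w$ supported in $B_1$, define an operator on $C^1(B_1)$ by

$$U_zf=S_z*(2w\cdot\nabla f).$$

It is holomorphic in $z$, and $\|U_z\|\le C\|w\|_\infty$ for $|z|\le1$. When this norm is at most $1/2$, set

$$\psi_{h,z}=(I-U_z)^{-1}\phi_{h,z}.$$

Given a probability measure $\mu$ on $B_1$, define

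$$\alpha_h(z)=\int\psi_{h,z}\,d\mu,\qquad \beta_h(z)=\int2J_z\,w\cdot\nabla\psi_{h,z}\,dx.$$

**Lemma 1.** *There are $C,\eta_0>0$, depending only on $d,s,N$, with the following property. If $\mu$ is supported in $B_\eta$ and $\eta\le\eta_0$, then there is a smooth field $w$ supported in $B_1$ with $\|w\|_{C^s}\le C\eta$ such that*

$$\|U_z\|\le\tfrac12,\qquad|\alpha_h(z)|+|\beta_h(z)|\le C|z|^N\qquad(h\in\mathcal H,\ |z|\le1).$$

*Proof.* Consider the linear map that sends $w$ to the coefficients of $z^0,\dots,z^{N-1}$ in

$$\int2S_z\,w\cdot\nabla\phi_{h,z}\quad\text{and}\quad\int2J_z\,w\cdot\nabla\phi_{h,z},\qquad h\in\mathcal H.\tag{10}$$

We claim that it is onto $\mathbb R^{2N|\mathcal H|}$. Take

$$w=\sum_{h\in\mathcal H}\rho_h(r)\,\nabla\big[h(x/|x|)\big],\qquad\rho_h\in C_c^\infty(\tfrac12,1).$$

This field is tangent to spheres. For any radial function $W$, orthogonality of spherical harmonics gives

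$$\int W\,w\cdot\nabla\phi_{h,z}\,dx=\ell(\ell+d-2)\int\rho_h(r)\,r^{\ell+d-3}F(\ell+d/2;zr^2)\,W(r)\,dr.$$

By Lemma 5, the $2N$ relevant Taylor coefficients of $F(\ell+d/2;zr^2)S_z$ and $F(\ell+d/2;zr^2)J_z$ are linearly independent functions on $(\frac12,1)$. Their integrals against $\rho_hr^{\ell+d-3}$ can therefore be prescribed freely, which proves the claim.

Fix a linear right inverse $\theta\mapsto w_\theta$, and use $w=w_\theta$ with $\theta$ small. Uniformly for $|z|\le1$,

$$\psi_{h,z}=\phi_{h,z}+U_z\phi_{h,z}+O(|\theta|^2)\quad\text{in }C^1(B_1).$$

Also $\phi_{h,z}(0)=0$ and $\alpha_h(z)=\psi_{h,z}(0)+O(\eta)$. So $\alpha_h$ and $\beta_h$ differ from the two integrals in (10) by $O(|\theta|^2+\eta)$.

Let $\Theta(\theta)$ list the first $N$ Taylor coefficients of all the $\alpha_h$ and $\beta_h$. This vector is real and continuous in $\theta$. Cauchy's estimates give

$$|\Theta(\theta)-\theta|\le C_1(|\theta|^2+\eta).$$

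For small $\eta$, the map $\theta\mapsto\theta-\Theta(\theta)$ sends the ball of radius $2C_1\eta$ into itself. Brouwer's theorem yields a $\theta$ in this ball with $\Theta(\theta)=0$. The functions $\alpha_h,\beta_h$ are then uniformly bounded and holomorphic on the unit disc, and they vanish to order $N$ at $0$. The Schwarz lemma completes the proof. □

### 5.2 From cancellation to symmetry

*Proof of Theorem 2a.* Fix $N$ with $(N/2-2d-5)/(2s+6)>M$. Let $\mu$ be the law of $X_0/\delta$. It is supported in $B_\eta$ with $\eta=\delta^{s+2}$. Take $w$ from Lemma 1, and set $u(x)=\delta^{-1}w(x/\delta)$. Then

$$\|u\|_{C^s}\le C\eta\,\delta^{-s-1}=C\delta.$$

The process $\delta^{-1}X_{\delta^2t}$ has drift $w$, unit diffusion and initial law $\mu$. Call its marginals $\tilde p_t$. Put $R=\delta^{-1/2}$ and $\Omega=Ax\cdot\nabla$. The integral in part a is invariant under this rescaling. By our choice of $N$, it suffices to prove, for large $R$, that

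$$\int_{|x|>R}|\Omega\tilde p_t|\le CR^{2d+5-N/2},\qquad0<t\le TR^4.\tag{11}$$

*Step 1: Laplace transform.* On the line $\operatorname{Re}z=R^{-4}$, define

$$\pi_z=\tfrac12\int_0^\infty e^{-zt/2}\tilde p_t\,dt,\qquad \Lambda_z(f)=\int f\,d\mu+\int2w\cdot\nabla f\,d\pi_z.$$

The measure $\pi_z$ has total variation at most $R^4$. Hence $\Lambda_z$ is a functional on $C^1(B_1)$ of norm at most $CR^4$. The Fokker–Planck equation becomes $(z-\Delta)\pi_z=\Lambda_z$, and the Fourier transform gives $\pi_z=G_z*\Lambda_z$. Substituting this into the definition of $\Lambda_z$ yields

$$\Lambda_z(f)=\int f\,d\mu+\Lambda_z\big(G_z*(2w\cdot\nabla f)\big),\qquad f\in C^1(B_1).$$

Take $f=\psi_{h,z}$ and use (8). Since $(I-U_z)\psi_{h,z}=\phi_{h,z}$, we get

$$\Lambda_z(\phi_{h,z})=\alpha_h(z)+\gamma(z)\int(2w\cdot\nabla\psi_{h,z})(y)\,\Lambda_z\big(J_z(\cdot-y)\big)\,dy.\tag{12}$$

*Step 2: low frequencies.* Suppose that $|z|\le1/R$, and let $\sigma=\max_{h\in\mathcal H}|\Lambda_z(\phi_{h,z})|$. By Lemma 6, every solution of $\Delta f=zf$ on $B_{\sqrt R}$ satisfies

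$$|\Lambda_z(f)-f(0)\Lambda_z(J_z)|\le C\big(R^{-1/2}\sigma+R^{4-N/2}\big)\sup_{B_{\sqrt R}}|f|.\tag{13}$$

For $|y|\le1$, the solution $f=J_z(\cdot-y)$ is uniformly bounded on $B_{\sqrt R}$, and $f(0)=J_z(y)$. Also $|\gamma(z)|\le C\log R$, because $|z|\ge R^{-4}$. Inserting (13) into (12) gives

$$\Lambda_z(\phi_{h,z})=\alpha_h(z)+\gamma(z)\beta_h(z)\Lambda_z(J_z)+O\Big(\log R\,\big(R^{-1/2}\sigma+R^{4-N/2}\big)\Big).$$

By Lemma 1, the first two terms are $O(R^{4-N}\log R)$. Maximize over $h$ and absorb the term containing $\sigma$ into the left side. This gives $\sigma\le CR^{5-N/2}$. Now (13) shows that

$$|\Lambda_z(f)|\le CR^{5-N/2}\sup_{B_{\sqrt R}}|f|\qquad\text{if }\Delta f=zf\text{ on }B_{\sqrt R}\text{ and }f(0)=0.\tag{14}$$

*Step 3: the far field.* For $|x|>R$, we have

$$\Omega\pi_z(x)=\Lambda_z(f_x),\qquad f_x(y)=Ax\cdot(\nabla G_z)(x-y).$$

The function $f_x$ solves $\Delta f_x=zf_x$ on $B_{R/2}$. It vanishes at $0$, because $G_z$ is radial and $A$ is skew-symmetric.

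Since $|\arg\sqrt z|\le\pi/4$, the small and large argument bounds for Bessel functions [DLMF, §§10.30, 10.40] give

$$|\nabla^jG_z(x)|\le C|x|^{2-d-j}e^{-c|z|^{1/2}|x|},\qquad j=1,2.$$

After decreasing $c$, it follows that $\|f_x\|_{C^1(B_{R/2})}\le Ce^{-c|z|^{1/2}|x|}$. We use (14) at low frequencies and $\|\Lambda_z\|\le CR^4$ at the others:

$$|\Omega\pi_z(x)|\le Ce^{-c|z|^{1/2}|x|}\times\begin{cases}R^{5-N/2},&|z|\le1/R,\\R^4,&|z|>1/R.\end{cases}$$

Integrate over $|x|>R$ and over the line $\operatorname{Re}z=R^{-4}$. The first range contributes $O(R^{2d+5-N/2})$, since $|z|^{1/2}\ge R^{-2}$. In the second range,

$$|z|^{1/2}|x|\ge\tfrac13\big(\sqrt R+|z|^{1/2}+|x|/\sqrt R\big),$$

so its contribution decays faster than every power of $R$.

Paired with a test function supported in $\{|x|>R\}$, the distribution $\Omega\tilde p_t$ is bounded and continuous in $t$. We have just shown that its Laplace transform is integrable on the line. Laplace inversion therefore applies on this region:

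$$\Omega\tilde p_t=\frac1{2\pi i}\int_{\operatorname{Re}z=R^{-4}}e^{zt/2}\,\Omega\pi_z\,dz.$$

For $t\le TR^4$ we have $|e^{zt/2}|\le e^{T/2}$, and (11) follows. □

*Proof of Theorem 2b.* Take $f\in C_c^\infty$ with $|f|\le1$. For $0\le r\le t$, let $f_r$ solve the backward Kolmogorov equation for the drift $u+v$, with $f_t=f$. Then $|f_r|\le1$. Its first two spatial derivatives are bounded, since all positive-order derivatives of $u+v$ are bounded.

Apply Itô's formula to $f_r$ along the process with drift $u$, and then use $\nabla\cdot v=0$:

$$\int f\,(p_t^{u+v}-p_t^u)=\int_0^t\!\!\int(v\cdot\nabla f_r)\,p_r^u\,dx\,dr=-\int_0^t\!\!\int f_r\,v\cdot\nabla p_r^u\,dx\,dr.$$

The integration by parts is valid because $vp_r^u$ and its divergence are integrable. By part a, the right side is at most $T\varepsilon^M$ in absolute value. □

## 6 Conclusions

A suitable asymmetric initial distribution of spread $\varepsilon$ makes linear drift learnable at a polynomial cost whose exponent does not depend on the dimension. For smooth drift, merely rejecting Brownian motion has optimal exponent $2d$. Estimation to a small fixed accuracy has no polynomial bound, however the initial distribution is chosen within $B_\varepsilon$. This suggests that experiments aimed at nonlinear feedback should make the initial population broad as well as asymmetric.

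The results have limits. They are worst-case statements at fixed dimension as $\varepsilon\to0$, and the hard drifts depend on $p_0$ and $\varepsilon$. They are therefore consistent with generic identifiability [YL26]. The test in Theorem 1b uses random measurement times, and we have not treated a fixed grid. Finally, we do not track how the constants in Lemma 1 depend on $N$, so the true superpolynomial rate in Corollary 1 remains open.

## A Appendix

### A.1 Polynomial fields orthogonal to cumulant gradients

**Lemma 2.** *For every shape and every $2\le m\le d$, there is a nonzero divergence-free polynomial field $V$, orthogonal to $x,\nabla K_2^1,\dots,\nabla K_{m-1}^1$, with $m-1\le\deg V\le1+\binom{m-1}2$.*

*Proof.* Among $|x|^2,K_2^1,\dots,K_{m-1}^1$, choose a maximal family $f_1=|x|^2,f_2,\dots,f_r$ whose gradients are linearly independent over $\mathbb R(x)$. Since $r<d$, we can select $r+1$ coordinates that contain a nonzero $r\times r$ minor of the Jacobian. Define $V$ by

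$$V\cdot\nabla f=\det\frac{\partial(f,f_1,\dots,f_r)}{\partial(x_{i_0},\dots,x_{i_r})}.$$

This field is nonzero, and it is divergence-free by equality of mixed partials. It is orthogonal to the chosen gradients, and hence by maximality to all the listed gradients. Its degree is at most $1+\sum_{j=2}^{m-1}(j-1)=1+\binom{m-1}2$. Its degree is at least $1$, because $V\cdot x=0$. This settles $m=2$.

Suppose that $\deg V<m-1$. Multiplying $V$ by a polynomial $f$ with $V\cdot\nabla f=0$ preserves both the orthogonality and the zero divergence.

If $m\ge4$, multiply by a power of $|x|^2$ to reach degree $m-1$ or $m$. Both are at most $1+\binom{m-1}2$.

If $m=3$, then $V=Ax$, where $A$ is skew-symmetric with at most three nonzero rows. Its rank is therefore $2<d$. Multiply $V$ by $y\cdot x$ for a nonzero $y\in\ker A$. □

**Lemma 3.** *A shape with independent coordinates, distinct variances, and nonzero coordinate cumulants of orders $3,\dots,d$ is regular.*

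*Proof.* For $j\ge2$ we have $K_j=\sum_ic_{ij}x_i^j$, where $c_{ij}$ is the $j$th cumulant of $Z_i$. For $\xi$ in the complex projective space $\mathbb P^{m-1}$, the equation $\sum_j\xi_j\nabla K_j(x)=0$ says that each $x_i$ is a root of

$$2(\xi_1+\xi_2c_{i2})y+\sum_{j=3}^mj\,\xi_jc_{ij}\,y^{j-1}.$$

The $i$th polynomial vanishes identically for exactly one $\xi$. These $d$ values of $\xi$ are distinct, and for each the solutions $x$ form a line. Every other $\xi$ gives finitely many solutions. The variety of pairs $(\xi,x)$ thus has dimension at most $m-1$, and so does its projection to $\mathbb C^d$. □

Suitably scaled, centered Bernoulli coordinates with a transcendental parameter meet these hypotheses, since their cumulants are nonzero integer polynomials in the parameter.

**Lemma 4.** *Let $Z$ be regular and $2\le m<d$. Every nonzero polynomial field orthogonal to $\nabla K_1,\dots,\nabla K_m$ has degree at least $1+\binom m2$.*

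*Proof.* We use exactness of the Buchsbaum–Rim complex [Eis95, Theorem A2.10] in the following form. Suppose that the maximal minors of an $m\times d$ matrix $\mathsf M$ over $\mathbb C[x]$ generate an ideal of codimension $d-m+1$. Then the kernel of $\mathsf M$ is generated by the vectors

$$\sum_{l=0}^m(-1)^l\det(\mathsf M_{I\setminus\{i_l\}})\,e_{i_l},\qquad I=\{i_0<\dots<i_m\},$$

where the subscript selects columns.

Take the rows of $\mathsf M$ to be $\nabla K_1,\dots,\nabla K_m$. The ideal of maximal minors is proper, so its codimension is at most $d-m+1$. Regularity gives equality. The generators above are homogeneous of degree $1+\sum_{j=2}^m(j-1)=1+\binom m2$, which proves the claim. □

### A.2 Solutions of $\Delta f=zf$

**Lemma 5.** *Fix $\ell\ge1$. The Taylor coefficients in $z$ of $F(\ell+d/2;zr^2)J_z$ and of $F(\ell+d/2;zr^2)S_z$, taken together, are linearly independent functions of $r\in(\frac12,1)$.*

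*Proof.* The $i$th coefficient of the first product is a positive multiple of $r^{2i}$. For the second product, use (9) and the Chu–Vandermonde identity

$$\sum_{j=0}^i\frac1{j!\,(i-j)!\,(\alpha)_j(\beta)_{i-j}}=\frac{(\alpha+\beta+i-1)_i}{i!\,(\alpha)_i(\beta)_i},$$

with $\alpha=\ell+d/2$ and $\beta=2-d/2$. The numerator is $(\ell+i+1)_i>0$.

If $d$ is odd, or if $i<\nu$, the $i$th coefficient is therefore a nonzero multiple of $r^{2i+2-d}$. This exponent is odd or negative. If $d$ is even and $i\ge\nu$, the coefficient is $r^{2i+2-d}(a_i\log r+b_i)$. Here $a_i\ne0$, since it is $c'$ times one of the positive constants from the first product.

The claim follows from the linear independence of the functions $r^j$ and $r^j\log r$, for $j\in\mathbb Z$. □

**Lemma 6.** *Let $L\ge2$ and $|z|L^2\le1$. If $\Delta f=zf$ and $|f|\le1$ on $B_L$, then*

$$f=f(0)J_z+\sum_{h\in\mathcal H}c_h\phi_{h,z}+e,\qquad|c_h|\le C/L,\qquad\|e\|_{C^1(B_1)}\le CL^{-N},$$

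*where $C$ depends only on $d$ and $N$.*

*Proof.* The function $f(Lx)$ solves the same equation on $B_1$ with $z'=zL^2$. Interior elliptic estimates bound its derivatives through order $N$ on $B_{1/2}$, uniformly for $|z'|\le1$.

If a solution has no Taylor terms of degree below $\ell$, then the equation shows that its term of degree $\ell$ is harmonic. We may therefore subtract $f(0)J_{z'}$, and then bounded multiples of the $\phi_{h,z'}$ in order of increasing degree, until all terms of degree below $N$ vanish. On $B_{1/2}$, the remainder is $O(|x|^N)$ and its gradient is $O(|x|^{N-1})$.

Finally, substitute $x/L$ for $x$, and use $J_{z'}(x/L)=J_z(x)$ and $\phi_{h,z'}(x/L)=L^{-\deg h}\phi_{h,z}(x)$. □
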